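# HOW FILTERING THROUGH A 2×2×2 CORE CAN MAKE GAUSSIAN NOISE DEGENERATE

Claude

*Autonomous unpublished manuscript*

This paper asks whether filtering an array by 3-mode factor analysis can itself create a degenerate PARAFAC solution. The data are $n\times n\times n$ arrays of independent standard normal variables, the filter is the globally best fit with a $2\times2\times2$ core, and PARAFAC uses two factors. Theorem 1 shows that the filtered array is degenerate with probability of exact order $n^{-1/2}$, and identifies the core responsible. Theorem 2 and the corollary show that, for large $n$, nearly all of these degeneracies are absent before filtering.

## 1. INTRODUCTION

Kruskal, Harshman, and Lundy (1989) traced two-factor PARAFAC degeneracy to a $2\times2\times2$ core of rank 3 in 3-mode factor analysis (3-MFA, or the Tucker model). To test this explanation, they "filtered" real data by projecting it onto its 3-MFA solution, and found that the degeneracy survived. Their experiment suggests a control. If the data have no structure at all, how often does the filter supply a core of rank 3? We answer this, up to constant factors, for large cubical Gaussian arrays and a $2\times2\times2$ filter.

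De Silva and Lim (2008) proved that degeneracy has positive probability. The closest work is that of Stegeman and Friedland (2016), who related the local optima of the two models and compared them on simulated Gaussian arrays. For one factor, the best fit to noise is known to leading order (Dartois & McKenna, 2024; Bates & Sohn, 2025). Leading order cannot settle our question, because cores of ranks 2 and 3 tie at that order. We count critical points and pairs of critical points, a method developed for spherical spin glasses by Auffinger et al. (2013), Subag (2017), and Subag and Zeitouni (2017). The main new steps are a count that is uniform over cores (Lemma 3) and an inequality for pairs (Lemma 4).

## 2. PRELIMINARIES

Notation: The product of a matrix $a$ with mode $i$ of an array $G$ is $a\circledast_iG$, and $(a,b,c)\circledast G$ is the product in all three modes. The mode-$i$ unfolding is $G_{(i)}$, and $j,k$ usually denote the other two modes. We write $|G|$ for the root sum of squares. We write $\|G\|$ for the largest inner product with a unit triad, or for the operator norm of a matrix. Two cores are *equivalent* if orthogonal matrices carry one to the other. Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

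An array is *degenerate* if it has no best two-factor PARAFAC fit. The *filtered array* $\hat X$ is the least-squares 3-MFA fit to $X$ with a $2\times2\times2$ core and orthonormal loadings. It is almost surely unique (Stegeman & Friedland, Lemma 2.2). It is degenerate exactly when its core has rank 3 (Kruskal et al., Theorem 1; de Silva & Lim, Theorem 8.1).

Two cores will matter. One is the identity array $\mathbb I$ of size 2. The other is $\mathbb K$, with slices

$$\frac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Apart from scale, this is the Kruskal–Harshman–Lundy (KHL) array studied by ten Berge et al. (1988). In every direction its slices have the form $O/\sqrt2$ and $JO/\sqrt2$, with $O$ orthogonal and $J$ a quarter-turn. It follows that for $G=\mathbb K$ (size $S=2$), as for the scalar core $G=1$ (size $S=1$),

$$\langle M\circledast_iG,\;N\circledast_jG\rangle=\operatorname{tr}M\operatorname{tr}N/S\qquad(i\ne j;\ M,N\text{ symmetric}).\tag{1}$$

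Fix a root $y_0\in(2,3)$ of $3y\log y=(y-1)(y+2)$. One exists because the difference changes sign. Put

$$m=y_0^{-1/2},\quad u=\frac1m+2m,\quad \lambda=u-3m,\quad \gamma=\frac\lambda{2u},\quad t=u^2n-\frac{\log n}{2\gamma}.$$

Then $u\approx2.870$, $u^2=(y_0+2)^2/y_0$, and $\lambda^2=3(m^2-1-2\log m)$.

For an $S\times S\times S$ core $h$, put $\rho_i=h_{(i)}h_{(i)}^T$. Let $\sigma$ run over the $3S$ singular values of the three unfoldings, and put $V(h)=\sum(\sigma-u)^2$.

When $S=2$, regard $h$ as a trilinear form, let $e=(1,\sqrt{-1})/\sqrt2$, and use the complex coordinates

$$z_0=h(e,e,e),\quad z_1=h(\bar e,e,e),\quad z_2=h(e,\bar e,e),\quad z_3=h(e,e,\bar e).$$

They satisfy $|h|^2=2\sum|z_i|^2$.

> *Lemma 1:* If $S=2$ and $V=V(h)$ is small enough, then $h$ is within $C\sqrt V$ of a core equivalent to $u\mathbb I$ or to $u\mathbb K$.
>
> In the first case (type I), $h$ has rank 2 and $|h|^2\le2\|h\|^2+CV^{3/2}$.
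>
> In the second case (type K), $h$ has rank 3 and is not a limit of arrays of rank 2, and the three smallest $|z_i|^2$ are at most $CV$.

*Proof:* The two eigenvalues of $\rho_i$ differ by $4|q_i|$, where $q_i=z_0\bar z_i+z_jz_k$. Reflections allow us to make $|z_0|$ the largest coordinate. Rotations change the four phases freely, subject to preserving that of $z_0\bar z_1\bar z_2\bar z_3$.

If all $q_i$ vanish, then either $z_1=z_2=z_3=0$, or all four moduli agree and $z_0\bar z_1\bar z_2\bar z_3<0$. So $V=0$ on exactly two classes, those of $u\mathbb K$ and $u\mathbb I$. By compactness, small $V$ puts $h$ near one of them. The rank statements follow from the sign of the hyperdeterminant, which is negative at $\mathbb K$ and positive at $\mathbb I$ (de Silva & Lim). The estimates for type K follow from $|z_0||z_i|-|z_j||z_k|\le|q_i|\le C\sqrt V$.

For type I, write $h=w_1E_1+w_2E_2$ with unit triads $E_1,E_2$ and weights near $u$. The cosines $r_i$ between the two factors are small. If $a$ is the first loading matrix, then $\rho_1=u^2I+O(\sqrt V)$ gives

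$$\begin{pmatrix}w_1^2&w_1w_2r_2r_3\\w_1w_2r_2r_3&w_2^2\end{pmatrix}=u^2(a^Ta)^{-1}+O(\sqrt V).$$

Hence $|r_1|\le C|r_2r_3|+C\sqrt V$, and likewise in the other modes. So every $r_i$ and $w_i-u$ is $O(\sqrt V)$. Finally,

$$2\|h\|^2\ge\langle h,E_1\rangle^2+\langle h,E_2\rangle^2\ge(1-|r_1r_2r_3|)\,|h|^2.\qquad∎$$

## 3. FILTERED NOISE: A CONNECTION WITH THE KHL ARRAY

From now on, $X$ is an $n\times n\times n$ array of independent standard normal variables. The main result is the following.

> *Theorem 1:* For all large $n$:
>
> (a) The probability that $\hat X$ is degenerate lies between $c/\sqrt n$ and $C/\sqrt n$.
>
> (b) Except with probability $Ce^{-c(\log n)^2}$, the core of $\hat X$ is within $C\log n$ of a core equivalent to $u\sqrt n\,\mathbb K$ or to $u\sqrt n\,\mathbb I$, according as $\hat X$ is degenerate or not.

To attribute these degeneracies to the filter, we need a comparison with the unfiltered array.

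> *Theorem 2:* For all large $n$, the probability that $X$ is degenerate is at most $e^{-cn}$.

> *Corollary:* For all large $n$:
>
> (i) Except with probability of exact order $n^{-1/2}$, the best $2\times2\times2$ 3-MFA fit to $X$ is exactly a best two-factor PARAFAC fit to $X$.
>
> (ii) Given that $\hat X$ is degenerate, the probability that $X$ is degenerate is at most $e^{-cn}$.

The corollary follows at once, since every two-factor PARAFAC fit is also a 3-MFA fit. Thus the KHL array, usually regarded as a contrived example, is essentially the only rank-3 core that this filter extracts from noise in a large array.

The exponent has a simple informal explanation. One-factor local solutions explaining a sum of squares $u^2n+x$ have density about $n^{-1/2}e^{-\gamma x}$. So the best one explains about $t$, and two factors explain about $2t$. Local 3-MFA solutions of type K explaining $2u^2n+x$ have density about $n^{-3/2}e^{-\gamma x}$. The extra factor $1/n$ reflects the two-dimensional group of rotations that fixes $\mathbb K$. At the level $2t$ this density is $n^{-1/2}$.

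The results concern global optima, not the output of an iterative program. We do not determine whether $\sqrt n$ times the probability in Theorem 1(a) converges, and we do not treat larger cores or unequal mode sizes.

## 4. COUNTING LOCAL 3-MFA SOLUTIONS

Let $S$ be 1 or 2. Let $P=(P_1,P_2,P_3)$ be a triple of $S$-dimensional subspaces with orthonormal bases $U_i$, and put

$$H=\sqrt n\,h=(U_1^T,U_2^T,U_3^T)\circledast X,\qquad f(P)=|H|^2/2.$$

A *peak* is a local maximum of $f$. The highest peak gives $\|X\|$ when $S=1$, and $\hat X$ when $S=2$.

Split each mode into $P_i$ and its complement. This splits $X$ into independent blocks $H,Y_i,Y_{ij},Y_{123}$, where the subscripts list the modes in which the complement is taken. We identify $Y_i$ with its mode-$i$ unfolding. The gradient of $f$ consists of the three matrices $Y_iH_{(i)}^T$.

Almost surely, every $\rho_i$ is invertible at every peak. This is clear for $S=1$. For $S=2$, the plane $P_i$ at a peak is a leading singular subspace of $X_{(i)}(U_j\otimes U_k)$, so a singular $\rho_i$ forces $Y_i=0$. The three modes then impose at least $8(n-2)$ independent linear conditions on $X$, while $(P,H)$ has only $6(n-2)+8$ parameters. Such $X$ form a null set.

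Write a tangent vector as the three $(n-S)\times S$ matrices $\sqrt m\,\xi_i\rho_i^{-1/4}$. Call an operator *modewise* if it multiplies each $\xi_i$ on the right by a symmetric matrix. Let $\rho$ be the modewise operator given by the $\rho_i$. Expanding $f$ to second order shows that its negative Hessian in the variables $\xi$ is $n(D-B^TB)$, where $D=m\rho^{1/2}-W$ and

$$\langle\xi,W\xi\rangle=\frac{2m}{\sqrt n}\sum_{i<j}\big\langle h,\ (\xi_i\rho_i^{-1/4})^T\circledast_i(\xi_j\rho_j^{-1/4})^T\circledast_jY_{ij}\big\rangle,$$

$$B\xi=\sqrt{m/n}\,\sum_i(\xi_i\rho_i^{-1/4})^T\circledast_iY_i .$$

The space of triples has dimension $d=3S(n-S)$. By Stirling's formula its volume is $\asymp\beta_S(2\pi e/n)^{d/2}$, where

$$\beta_1=1,\qquad\beta_2=n^{-3/2}.$$

Given $H$, the gradient has density $(2\pi n)^{-d/2}\prod(\det\rho_i)^{-(n-S)/2}$ at zero.

Apply the Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6) to the field $(P,H)\mapsto(H(P)-H,\ Y_iH_{(i)}^T)$, which is affine in $X$. The expected number of peaks with core in $dH$ has density

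$$\asymp\beta_S\,(\sqrt e/m)^d\,e^{-|H|^2/2}\;\mathbf E\big[{\det}_+(D-B^TB)\ \big|\ H,\ Y_iH_{(i)}^T=0\big].\tag{2}$$

Here $\det_+$ is the determinant on positive semidefinite matrices and zero otherwise. To count peaks with a further property, insert its indicator in the expectation. All sets of cores below are closed under equivalence, so the choice of bases does not matter.

Put $O_i=\rho_i^{-1/2}\circledast_ih$ and

$$\Phi(h)=m\sum\sigma-3S-m^2\sum_{i<j}\langle O_i,O_j\rangle.$$

Call a core *moderate* if every $\sigma$ lies in a fixed compact interval of $(0,\infty)$, chosen in Lemma 3. Call $H$ *central* if it is within distance 3 of a core equivalent to $u\sqrt n\,G$, where $G=1$ or $G=\mathbb K$.

> *Lemma 2:* For moderate cores, $\mathbf E(\det_+D)^2\le Ce^{2n\Phi(h)}$. This remains true when each $\xi_i$ is restricted to $p$ rows, where $n-4\le p\le n-S$.
>
> For central cores, with probability at least $1/2$ we have $D\succeq cI$, $\det D\ge ce^{n\Phi(h)}$, and $\operatorname{tr}(MD^{-1})=\operatorname{tr}M+o(n)\|M\|$ for all modewise $M$.

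*Proof:* Write $W=\sum g_sW_s$ with independent standard normal $g_s$, and let $\eta(M)=\mathbf E\,WMW$. The positive map $\eta$ preserves modewise operators, and direct calculation gives

$$\eta(\rho^{1/2})=2m^2\frac pn\,\rho^{1/2},\qquad \tfrac12\operatorname{tr}\eta(I)=\frac{p^2}{n}\,m^2\sum_{i<j}\langle O_i,O_j\rangle.$$

Put $\Lambda=I+\eta(I)$. We first study the free model of $\Lambda-W$, using a factorization of the kind found in Lehner (1999). That model replaces $W$ by $L+L^*$, where $L=\sum W_s\otimes\ell_s$ and the $\ell_s$ are creation operators on full Fock space. We have

$$\|L^r\|^2=\|\eta^r(I)\|\le C(2m^2)^r,\qquad 2m^2<1.$$

Therefore, uniformly for $0\le\theta\le1$,

$$I+\theta^2\eta(I)-\theta(L+L^*)=(I-\theta L)^*(I-\theta L)\succeq cI.$$

Since $L^*$ kills the vacuum, the inverse of this operator has vacuum expectation $I$. The product of $L+L^*$ with the inverse has vacuum expectation $\theta\eta(I)$. So the trace of the logarithm has derivative $\theta\operatorname{tr}\eta(I)$, and equals $\frac12\operatorname{tr}\eta(I)$ at $\theta=1$.

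Now $\|\mathbf EW^2\|=O(1)$, and the covariance matrix of the entries of $W$ has norm $O(1/n)$. Under these conditions, Theorems 2.1 and 2.8 of Bandeira et al. (2023) give two facts. The spectrum of $\Lambda-W$ lies within $o(1)$ of the free spectrum with probability tending to 1. Its expected resolvent at $z$ is within $Cn^{-1}|\operatorname{Im}z|^{-5}$, in operator norm, of the vacuum expectation of the free resolvent.

The Helffer–Sjöstrand formula transfers the second fact, with error $O(1/n)$, to any fixed smooth compactly supported function $F$. Also, $\operatorname{tr}(MF(\Lambda-W))$ is $C\|M\|$-Lipschitz in $g$, so its variance is $O(\|M\|^2)$. Take $F$ to be cutoffs of $\log x$ and $1/x$. We obtain a set $\mathcal G$ of values of $g$, with probability at least $1/2$, on which

$$\Lambda-W\succeq cI,\qquad\log\det(\Lambda-W)=\tfrac12\operatorname{tr}\eta(I)+O(1),$$

$$\operatorname{tr}\big(M(\Lambda-W)^{-1}\big)=\operatorname{tr}M+O(\|M\|)\quad\text{for all modewise }M.$$

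Let $g^0\in\mathcal G$ have matrix $W^0$. For every $g$, concavity of $\log\det$ gives

$$\begin{aligned}\log{\det}_+D&\le\log\det(\Lambda-W^0)+\operatorname{tr}\big[(D-\Lambda+W^0)(\Lambda-W^0)^{-1}\big]\\&\le n\Phi(h)+C+C|g-g^0|.\end{aligned}\tag{3}$$

Gaussian concentration for the distance from $g$ to $\mathcal G$ proves the moment bound.

For central cores, $m\rho^{1/2}-\Lambda$ has norm $O(n^{-1/2})$, because $mu=1+2m^2$. So when $g=g^0\in\mathcal G$, both steps of (3) are equalities up to $O(1)$. The remaining claims follow from the same norm estimate. ∎

Call a peak *firm* if its negative Hessian is at least $c_1nI$ and $\|X\|\le C_1\sqrt n$, for suitable fixed $c_1,C_1$.

> *Lemma 3:* The expected number of peaks whose cores are not moderate is at most $e^{-n}$. On moderate cores, the density (2) is at most
>
> $$C\beta_S\exp\{-\gamma(|H|^2-Su^2n)-cnV(h)\}.$$
>
> On central cores, the density of firm peaks is at least $c\beta_S\exp\{-\gamma(|H|^2-Su^2n)\}$.

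*Proof:* We always have $\det_+(D-B^TB)\le\det_+D$, and Hadamard's inequality gives $\det_+D\le\prod(m\sigma)^{n-S}$. Since $\sum\sigma^2=3|h|^2$, the density is at most $C\prod\big[(\sqrt e\,\sigma)^{n-S}e^{-n\sigma^2/6}\big]$. The function $\sigma e^{-\sigma^2/6}$ tends to zero at both ends of $(0,\infty)$. This proves the first claim if the interval defining moderate cores is wide enough.

Next, $(\sqrt e/m)^de^{-|H|^2/2}e^{n\Phi}\asymp e^{n\Theta}$ with $\Theta$ as follows. Using $|O_i|^2=S$, $\sum\langle h,O_i\rangle=\sum\sigma$, and the identity for $\lambda^2$,

$$\begin{aligned}\Theta&=\tfrac12\Big(S\lambda^2-\big|h-m\textstyle\sum O_i\big|^2\Big)\\&=-\gamma(|h|^2-Su^2)-\frac{\lambda m}{2u^2}V(h)-\frac{m^2}2\Big|\frac{3h}u-\sum O_i\Big|^2.\end{aligned}\tag{4}$$

With Lemma 2, this proves the upper bound.

For central cores the last two terms of (4) are $O(1/n)$. Fix $D$ in the event described in Lemma 2; it is independent of $B$. For a unit core $v$, the conditional distribution of $B^Tv$ is centered Gaussian. Its covariance $M$ is modewise, with

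$$\|M\|=O(1/n),\qquad\operatorname{tr}M\le3m/u+o(1).$$

Since $3m/u=3/(y_0+2)<3/4$, the quantity $\langle v,BD^{-1}B^Tv\rangle$ has mean at most $3/4$ and variance $O(1/n)$. The space of cores has dimension at most 8. So with probability tending to 1, $\|BD^{-1}B^T\|\le4/5$, and then

$$D-B^TB\succeq D/5,\qquad\det(D-B^TB)\ge5^{-8}\det D.$$

Under the conditioning, $X$ is the sum of an array of size $O(\sqrt n)$ and an orthogonal projection of standard noise. A union bound over nets of the three unit spheres gives $\|X\|\le C_1\sqrt n$ with probability tending to 1. Inserting these events in (2) proves the lower bound. ∎

## 5. PAIRS OF LOCAL SOLUTIONS

Consider two triples $P,P'$, of sizes $S,S'$, with cores $h,h'$. Put

$$\Psi_i=(U_j\otimes U_k)\,h_{(i)}^T\rho_i^{-1/2},$$

and define $\Psi_i'$ likewise. These matrices have orthonormal columns. At a critical point,

$$X_{(i)}\Psi_i=\sqrt n\,U_i\rho_i^{1/2}.\tag{5}$$

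The relative position of the pair is described by

$$A_i=U_i^TU_i',\quad\hat A_i=\Psi_i^T\Psi_i',\quad T_i=I-A_i^TA_i,\quad Z_i=I-\hat A_i^T\hat A_i.$$

The next lemma is deterministic. It bounds from below the size of any array having two correlated critical points.

> *Lemma 4:* Let $h=uG$ and $h'=uG'$, with $G,G'\in\{1,\mathbb K\}$. Suppose that all $\|A_i\|<1$ and that some $A_i\ne0$. If an array $R$ satisfies $R_{(i)}\Psi_i=U_i$ and $R_{(i)}\Psi_i'=U_i'$ for all $i$, then
>
> $$u^2\big(S+S'-|R|^2\big)<\sum_i\log\frac{\det Z_i}{\det T_i}.$$

*Proof:* Call the right side $S'\Delta$. By (1),

$$\hat A_i^T\hat A_i\preceq G'_{(i)}(A_j^TA_j\otimes A_k^TA_k)G_{(i)}'^T\preceq\|A_k\|^2\,\frac{|A_j|^2}{S'}\,I.$$

So $\det Z_i\ge(\operatorname{tr}T_j/S')^{S'}\ge\det T_j$, strictly if $A_j\neq0$. Cycling through the modes gives $\Delta>0$.

Let $E=(U_1,U_2,U_3)\circledast G$, and define $E'$ likewise. Since $\langle R,E\rangle=|E|^2=S$, the claim is that

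$$u^2\big(1-|R-E|^2/S'\big)<\Delta.\tag{6}$$

Let $N_i$ be the positive definite solution of $N_iZ_iN_i=T_i$. Put $a_i=\operatorname{tr}N_i/S'$ and $y_i=a_i^{-2}$. The arithmetic–geometric mean inequality gives $\sum\log y_i\le\Delta$, with equality only if every $N_i$ is scalar.

Let $Q_i$ be the array whose mode-$i$ unfolding is

$$(U_i'-U_iA_i)\,T_i^{-1}N_i\,(\Psi_i'-\Psi_i\hat A_i)^T.$$

Matrix multiplication gives

$$\langle E,Q_i\rangle=0,\quad\langle R,Q_i\rangle=S'a_i,\quad|Q_i|^2=S',\quad\langle E',Q_i\rangle=\operatorname{tr}(N_iZ_i).$$

For $i\ne j$, the part of $Q_i$ containing $\Psi_i$ has its mode-$j$ fibers in $P_j$, so it is orthogonal to both parts of $Q_j$. By (1), the remaining parts give

$$\langle Q_i,Q_j\rangle=\langle N_i\circledast_iG',N_j\circledast_jG'\rangle=S'a_ia_j.$$

If some $a_i\ge1$, Cauchy–Schwarz gives $|R-E|^2\ge S'$, and (6) holds. Otherwise all $y_i>1$. Put $w_i=1/(y_i+2)$ and $Q=\sum w_iQ_i/a_i$. Then $\langle R-E,Q\rangle=S'\sum w_i$, while

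$$|Q|^2/S'=\sum w_i^2y_i+2\sum_{i<j}w_iw_j\le\sum w_i^2(y_i+2)=\sum w_i.$$

Hence $|R-E|^2\ge S'\sum w_i+|R-E-Q|^2$. The left side of (6) is therefore at most $\sum\log y_i-\sum\psi(y_i)$, where

$$\psi(y)=\log y-u^2\Big(\frac13-\frac1{y+2}\Big),\qquad\psi'(y)=\frac{(y-y_0)(y-4/y_0)}{y(y+2)^2}.$$

We have $\psi(1)=\psi(y_0)=0$ and $1<4/y_0<y_0$. So $\psi>0$ on $(1,\infty)$ except at $y_0$.

Thus (6) can fail only if $R=E+Q$ and every $N_i=mI$. In that case $T_i=m^2Z_i$, and for each $i$,

$$\langle E,E'\rangle=\operatorname{tr}(A_i^T\hat A_i)\le\tfrac12(|A_i|^2+|\hat A_i|^2)=S'-\tfrac12(1+m^2)\operatorname{tr}Z_i.$$

Averaging over $i$ gives

$$S'=\langle R,E'\rangle\le S'+\Big(\frac1{y_0+2}-\frac{1+m^2}6\Big)\sum\operatorname{tr}Z_i.$$

The coefficient in parentheses is negative, because $(y_0-1)(y_0-2)>0$. This is a contradiction. ∎

For a set $\Omega$ of central cores of size $S$, put

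$$\mu(\Omega)=\beta_S\int_\Omega e^{-\gamma(|H|^2-Su^2n)}\,dH.$$

> *Lemma 5:* Let $\Omega,\Omega'$ be sets of central cores of sizes $S,S'$. Count the ordered pairs of distinct peaks with cores in $\Omega$ and $\Omega'$, requiring both to be firm if $S=S'$. The expected count is at most $C\mu(\Omega)\mu(\Omega')$.

*Proof:* Choose bases so that $h$ and $h'$ are within $3/\sqrt n$ of $uG$ and $uG'$.

(i) *Every counted pair has $\|\hat A_i\|\le1-c$.* View a unit vector in the column space of $\Psi_1$ as an $n\times n$ matrix. It has $S$ nonzero singular values, each $S^{-1/2}+o(1)$. If $S\ne S'$, this gives $\|\hat A_1\|\le2^{-1/2}+o(1)$.

If $S=S'$, suppose that $\|\hat A_1\|\to1$ along a sequence of pairs with $n\to\infty$. Any one of the matrices just described determines $P_2$ and $P_3$ continuously. By the description of the slices of $\mathbb K$, it also determines the column space of $\Psi_1$, up to $o(1)$. So $P_2,P_3$ and this column space approach their primed counterparts. The matrices involved have bounded rank, and $\|X\|\le C_1\sqrt n$. Hence (5) shows that $P_1$ approaches $P_1'$ as well.

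But the third derivatives of $f$ along geodesics are $O(\|X\|^2)=O(n)$. So a firm peak has no other critical point within a fixed distance, a contradiction. The other modes are treated in the same way.

(ii) *Pairs with some $\det T_i=0$ almost surely do not occur.* This condition has codimension at least $n-3$ in a parameter space of dimension at most $3(S+S')n$. By (i), the gradient rows orthogonal to $P_i+P_i'$ still impose at least $3(S+S')(n-4)$ independent conditions on $X$. For large $n$ the conditions outnumber the parameters.

(iii) *The Kac–Rice formula for pairs.* Put $p=n-S-S'$. We compare each factor of this formula with the product of the corresponding factors in (2).

For uniformly random bases the $A_i$ are independent corners of random orthogonal matrices. Each has density $\asymp n^{SS'/2}(\det T_i)^{(p-1)/2}$.

The gradient rows orthogonal to $P_i+P_i'$ contribute the additional density factor $(\det Z_i)^{-p/2}$.

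The two cores and the remaining normalized gradient rows are boundedly many linear functions of

$$([U_1,U_1']^T,[U_2,U_2']^T,[U_3,U_3']^T)\circledast X.$$

The covariance of this array has least eigenvalue at least $c\prod\det T_i$. Up to a block triangular transformation of determinant at least 1, the functions are orthonormal combinations of entries in its eight separate blocks. Their joint density at the required value is thus at most

$$C\prod(\det T_i)^{-C}\,e^{-|X_*|^2/2},$$

where $X_*$ is the smallest array having the prescribed cores and zero gradients.

By Fischer's inequality, $\det_+D$ is at most a constant times the $\det_+$ of its restriction to rows orthogonal to $P_i+P_i'$. That restriction is independent of all the conditioning. Lemma 2 and Cauchy–Schwarz bound the expected product of the two determinants by $Ce^{n\Phi(h)+n\Phi(h')}$.

By (4), the expected count is therefore at most $C\mu(\Omega)\mu(\Omega')$ times the supremum, over central $H,H'$, of

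$$n^{3SS'/2}\int\prod_i\frac{(\det T_i)^{n/2-C}}{(\det Z_i)^{n/2}}\;\exp\tfrac12\big(|H|^2+|H'|^2-|X_*|^2\big)\,dA.\tag{7}$$

The integral is over the region allowed by (i).

(iv) *The expression (7) is bounded.* Put $|A|^2=\sum|A_i|^2$, and let $F$ be the sum of the two fitted arrays. Then

$$|X_*|^2\ge2\langle X_*,F\rangle-|F|^2\ge|H|^2+|H'|^2-Cn|A|^3.$$

Also $|\hat A_i|\le C|A|^2$. So on a small fixed ball about $A=0$ the integrand is at most $e^{-n|A|^2/4}$, and this ball contributes $O(1)$ to (7).

Where some $\det T_i$ is below a sufficiently small constant, the integrand is at most $e^{-n}$, since its other factors are at most $e^{Cn}$.

The rest of the region lies in a fixed compact set on which the linear conditions are independent. There, $n^{-1}$ times the logarithm of the integrand converges uniformly to a continuous function. Lemma 4, applied to the limit of $X_*/(u\sqrt n)$, shows that this function is strictly negative. So this part is also exponentially small. ∎

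## 6. PROOFS OF THE THEOREMS

Let $\kappa(X)$ be the supremum of $|X|^2-|X-T|^2$ over arrays $T$ of rank at most 2.

> *Lemma 6:* For $x\ge0$,
>
> $$\Pr(\|X\|^2>t+x)\le Ce^{-\gamma x}+e^{-n},\qquad\Pr(\kappa(X)\le2t-x)\le Ce^{-cx^2}.$$

*Proof:* Take $S=1$. On moderate cores $dH\asymp n^{-1/2}d(H^2)$. So for every real $x$, Lemma 3 bounds the expected number of peaks with $H^2>t+x$ by $Ce^{-\gamma x}+e^{-n}$. This proves the first claim.

By Lemmas 3 and 5, the number of firm peaks with $t<H^2\le t+1$ has mean at least $c$ and second moment at most $C$. Hence $\Pr(\|X\|^2>t)\ge c_0>0$. For a large fixed $x_0$, we have $\Pr(\|X\|^2>t+x_0)\le c_0/2$.

By Ehrhard's (1983) inequality, the standard normal quantile of $\Pr(\|X\|\le s)$ is a concave function of $s$. (Its use for lower tails follows Paouris & Valettas, 2018.) This function is at most $C$ at $\sqrt t$, and it increases by at least $c$ between $\sqrt t$ and $\sqrt{t+x_0}$. Concavity gives

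$$\Pr(\|X\|^2\le t-x)\le Ce^{-cx^2}.$$

The triad of a peak is orthogonal to every triad in its block $Y_{123}$, so $\kappa(X)\ge H^2+\|Y_{123}\|^2$. If $\kappa(X)\le2t-2x$, then either $\|X\|^2\le t-x$, or some peak with $H^2>t-x$ has $\|Y_{123}\|^2\le t-x$. In (2), the block $Y_{123}$ is independent noise of side $n-1$, and this change of side changes $t$ by $O(1)$. The total probability is at most

$$Ce^{-cx^2}+Ce^{\gamma x}e^{-cx^2},$$

which proves the second claim. ∎

*Proof of Theorem 1:* Let $\mathcal E$ be the event that $\kappa(X)>2t-\log n$, and that every peak of size 2 with $|H|^2\ge2t-\log n$ has $V(h)\le(\log n)^2/n$. By Lemmas 3 and 6, $\mathcal E$ fails with probability at most $Ce^{-c(\log n)^2}$. The highest peak has $|H|^2\ge\kappa(X)$, so Lemma 1 proves part (b). On $\mathcal E$, the filtered array is degenerate exactly when the highest peak has type K.

For the upper bound in (a), use the coordinates $z_0,\dots,z_3$ of $H$, with $|z_0|$ largest, and write $|H|^2=2t+x$. For type K, Lemma 1 gives $nV\ge c(|z_1|^2+|z_2|^2+|z_3|^2)$. For fixed $z_1,z_2,z_3$, area in the $z_0$-plane becomes $(\pi/2)\,dx$. Integrating the bound of Lemma 3, we find that peaks of type K have density in $x$ at most

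$$Cn^{-3/2}e^{-\gamma(2t+x-2u^2n)}=Cn^{-1/2}e^{-\gamma x}.$$

Such a peak can be highest only if $\kappa(Y_{123})\le2t+x$. In (2), this block is independent noise of side $n-2$. By Lemma 6,

$$\Pr(\hat X\text{ is degenerate})\le\Pr(\mathcal E^c)+Cn^{-1/2}\int_{-\infty}^\infty e^{-\gamma x-c\min(x,0)^2}dx\le Cn^{-1/2}.$$

For the lower bound, fix a constant $x>0$. Let $\Omega$ consist of the cores of size 2 for which three of the $|z_i|$ are at most 1 and

$$2t+2x+2\le|H|^2\le2t+2x+3.$$

Let $\Omega'$ consist of the scalar cores with $t+x\le H^2\le t+\sqrt n$. Both sets are central for large $n$. With constants independent of $x$,

$$\mu(\Omega)\asymp n^{-1/2}e^{-2\gamma x},\qquad\mu(\Omega')\le Ce^{-\gamma x}.$$

Let $\nu$ count the firm peaks with cores in $\Omega$, and let $\nu'$ count all peaks with cores in $\Omega'$. By Lemmas 3 and 5,

$$\begin{aligned}\Pr(\nu\ge1,\ \nu'=0)&\ge\mathbf E\nu-\mathbf E\nu(\nu-1)-\mathbf E\nu\nu'\\&\ge\mu(\Omega)\big(c-C\mu(\Omega)-Ce^{-\gamma x}\big).\end{aligned}$$

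For $x$ large enough, this is at least $cn^{-1/2}$.

We may also require $\mathcal E$ and $\|X\|^2\le t+\sqrt n$, at a cost of $o(n^{-1/2})$. Then $\nu'=0$ gives $\|X\|^2<t+x$. If the highest peak had type I, Lemma 1 would give

$$|H|^2\le2\|X\|^2+Cn^{-1/2}(\log n)^3<2t+2x+1.$$

This contradicts $\nu\ge1$. So the highest peak has type K. ∎

*Proof of Theorem 2:* A limit of two-factor fits need not be a peak, so we must control all nearly optimal triples $P$.

Fix a small $\delta>0$, and then a much smaller $\varepsilon>0$. Let $\chi(h)\in[0,1]$ be a smooth function of $V(h)$ that is 0 for $V\le\delta/2$ and 1 for $V\ge\delta$. Put $f_\varepsilon=f+\varepsilon n\chi(h)$. Where $V>\delta$, the peaks of $f_\varepsilon$ are peaks of $f$.

Where $V\le2\delta$, repeat the upper bound of Section 4 with $\tilde h=h+\varepsilon\nabla\chi(h)$. The gradient is now $\sqrt n\,Y_i\tilde h_{(i)}^T$. The matrix $D$ is the one belonging to $\tilde h$, plus a deterministic modewise term of norm $O(\varepsilon)$. The term replacing $B^TB$ is still positive semidefinite, since $|h|^2/2+\varepsilon\chi(h)$ is convex. By (3) and (4), the upper bound in Lemma 3 holds for $f_\varepsilon$ with an extra factor $e^{C\varepsilon n}$.

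Together with Lemmas 3 and 6, this shows that the following all hold, except with probability $e^{-cn}$:

(i) $\kappa(X)>(2u^2-\varepsilon)n$.

(ii) Every $P$ has $|H|^2\le(2u^2+\varepsilon)n$.

(iii) No peak of $f_\varepsilon$ has both $|H|^2\ge(2u^2-3\varepsilon)n$ and $V\ge\delta/2$.

By (i) and (iii), $\chi$ vanishes at the maximizer of $f_\varepsilon$, so $\max f_\varepsilon=\max f$. By (ii), every $P$ with $V\ge\delta$ therefore has $|H|^2\le(2u^2-\varepsilon)n$.

Let $T$ be a point nearest to $X$ in the closure of the arrays of rank at most 2. This closure is a cone, so $\langle X-T,T\rangle=0$ and $|T|^2=\kappa(X)$. Choose planes $P_i$ containing the fibers of $T$, and identify $T$ with its core. Then

$$|H|^2=|T|^2+|H-T|^2.$$

It follows that $V(h)<\delta$ and $|H-T|^2\le2\varepsilon n$. So Lemma 1 applies to $T/\sqrt n$. As a limit of arrays of rank at most 2, it cannot have type K. Hence $T$ has rank 2, and it is a best two-factor fit to $X$. ∎
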